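# Sharp limits on the robustness of Dirichlet mixtures of beta densities to conservative null p-values

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dirichlet mixtures of beta densities $\mathrm{be}(a,b)$ with $a<1$ and $b>1+\epsilon$, where $\epsilon>0$, estimate the positive false discovery rate (pFDR) consistently when null p-values are uniform and the alternative lies in the model. It has been asserted that the method stays conservative when null p-values are stochastically larger than uniform, as in one-sided testing. We show that this is false and determine the worst asymptotic error in the proportion of false nulls. For independent p-values with a finite logarithmic moment, that proportion is inflated by a factor of at most $(1+2\epsilon)^2/\{\epsilon(2+3\epsilon)\}$, and this constant is best possible for every $\epsilon>0$. The estimated pFDR can even tend to zero at all thresholds, so that every hypothesis is rejected. Such a collapse is possible if and only if $\epsilon<1$. For the originally proposed prior, which has $\epsilon=0$, it occurs at every true null proportion, for a suitable weak alternative in the model, under every small conservative perturbation of the uniform null in a bounded direction and under one-sided z-tests with a small negative null mean.

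## 1. Introduction

Suppose that $m$ hypotheses are tested by independent p-values, and that each null hypothesis is true with probability $\pi_0$. Following the introduction of the false discovery rate by Benjamini and Hochberg [1], Storey [13] proposed to estimate the pFDR at each threshold $\gamma$ and to use the largest threshold whose estimate is at most a given level $\alpha$. The main difficulty is the estimation of $\pi_0$. An overestimate costs power, while an underestimate can invalidate the procedure.

Tang et al. [14] modeled the p-value density as $\pi+(1-\pi)\int \mathrm{be}(x;a,b)\,dG(a,b)$, with a Dirichlet process prior for $G$ on $(0,1)\times(1,\infty)$. Ghosal et al. [6] proved consistency for $\pi_0$ and the pFDR after restricting $b$ to $(1+\epsilon,\infty)$, $\epsilon>0$. Wang and Ghosal [16] later obtained contraction rates for the null proportion in the related $k$-monotone model. These results take the null p-values to be uniform.

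In a one-sided problem with monotone likelihood ratio (MLR), null p-values have an increasing density. They are therefore *conservative*, that is, stochastically larger than uniform. Storey's estimator is then biased upwards, and suitable versions of it control the false discovery rate in finite samples; see Gao and Roquain [5] for recent results. Much of the work on conservative nulls accordingly aims at recovering power (Dickhaus [4], Zhao et al. [17]), although Pounds and Cheng [12] warned that one-sided tests can make estimates of the false discovery rate unreliable. Ghosal et al. [6, Section 2.1] justify their assumption of uniformity by asserting that the beta mixture estimator also remains conservative. They refer to [14] for discussion; we address the assertion as it is made in [6].

A simple example refutes it. Let 90% of the p-values be null, with the increasing density $\frac{30}{29}\{1-(1-x)^{29}\}$, and let the rest have density $2(1-x)$. The true pFDR at $\gamma=0.05$ is about $0.69$. For $0\le\epsilon\le1/49$, its estimate tends to zero almost surely, uniformly in $\gamma$.

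In this paper we determine how much of the guarantee survives. For $\epsilon>0$ and under a logarithmic moment condition, the posterior of $\pi$ concentrates at a value $\pi^*$. Theorem 1 shows that

$$1-\pi^*\le K(\epsilon)(1-\pi_0),\qquad K(\epsilon)=\frac{(1+2\epsilon)^2}{\epsilon(2+3\epsilon)},$$

and that no smaller constant works, even for alternatives in the model. As $K(\epsilon)$ decreases from $\infty$ to $4/3$, no choice of $\epsilon$ makes the method conservative. Theorem 2 shows that $\pi^*=0$ is possible exactly when $\epsilon<1$, and finds the supremum of the corresponding values of $\pi_0$ to first order as $\epsilon\to0$. Theorem 3 shows that, for $\epsilon=0$, every direction of conservative departure satisfying a growth condition produces $\pi^*=0$ for some alternative. We know of no earlier bounds on this error.

## 2. Mixture model framework

### *2.1. Basic setup*

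Let $X_1,X_2,\ldots$ be independent with density $p=\pi_0g+(1-\pi_0)h$ on $(0,1)$, where $0<\pi_0<1$. The null density $g$ is *conservative*, meaning that $\int_0^xg\le x$ for all $x$. The alternative density $h$ satisfies $\int h(x)\log(1/x)\,dx<\infty$. It follows that

$$\int_0^1p(x)\log(1/x)\,dx<\infty.\tag{2.1}$$

These assumptions are in force throughout. Monotonicity is meant in the weak sense and in the variable $x$. Integrals without a stated measure are with respect to $dx$ on $(0,1)$. If $g$ is increasing and $h$ is decreasing, then $\{g,1,h\}$ is an MLR family in which $X$ is the one-sided p-value.

Fix $\epsilon\ge0$. The prior for $\pi$ has support $[0,1]$. Independently, $G$ is a Dirichlet process whose center measure has full support on $(0,1)\times(1+\epsilon,\infty)$. We use only the consequence that $G$ has full weak support among the distributions on $(0,1]\times[1+\epsilon,\infty)$.

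Let $\hat\pi_m$ be the posterior mean of $\pi$. Let $\widehat{\mathrm{pFDR}}_m(\gamma)$ be the posterior mean of $\pi\gamma/F(\gamma)$, where $F$ is the model c.d.f. Model densities are decreasing, so $F(\gamma)\ge\gamma$ and

$$\sup_{0<\gamma\le1}\widehat{\mathrm{pFDR}}_m(\gamma)\le\hat\pi_m.\tag{2.2}$$

The level $\alpha$ procedure rejects all p-values up to $\sup\{\gamma\le1:\widehat{\mathrm{pFDR}}_m(\gamma)\le\alpha\}$.

### *2.2. Mixtures of beta densities*

Write

$$u=1-x,\qquad y=-\log u,\qquad e_\lambda=(1+\lambda)u^\lambda,\qquad \mathcal L\phi(t)=\int\phi\,u^t .$$

Thus $e_\lambda$ is the $\mathrm{be}(1,1+\lambda)$ density, $\mathcal Le_\lambda(t)=(1+\lambda)/(1+\lambda+t)$, and $\mathcal L$ is a Laplace transform in $y$.

For $a\le1$, the power series of $x^{a-1}$ in $u$ has nonnegative coefficients. Hence $\mathrm{be}(a,b)$ is a mixture of $e_{b-1},e_b,\ldots$, and the model density can be written as

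$$f_\mu=\int e_\lambda\,d\mu(\lambda),$$

where $\mu$ is a probability measure on $\Lambda_\epsilon=\{0\}\cup[\epsilon,\infty)$. Under the prior, $\pi=\mu\{0\}$ almost surely.

Let $\mathcal H_\epsilon$ be the class of finite mixtures of the $e_\lambda$ with $\lambda\in\Lambda_\epsilon\setminus\{0\}$. All our examples have $h\in\mathcal H_\epsilon$. For $\epsilon>0$ these alternatives are covered by Theorem 2 of [6], so the failures below are caused by the null density alone.

We shall use two forms of Descartes' rule of signs (Pólya and Szegő [11, Part V], Karlin [8]).

* A nonzero sum $\sum_jP_j(y)e^{-t_jy}$, with distinct real $t_j$ and real polynomials $P_j$, has at most $\sum_j(1+\deg P_j)-1$ real zeros.
* The Laplace transform of a nonzero signed measure with $n$ sign changes has at most $n$ zeros, counted with multiplicity, in the interior of its interval of absolute convergence.

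The extremal examples come from the following identity.

**Proposition 1.** *Let $0<\epsilon<r<r'$ and $t_1,t_2>-1$. Put $n(s)=(1+s+t_1)(1+s+t_2)$ and*

$$A=\frac{\epsilon(r'-\epsilon)n(r)}{r(r'-r)n(\epsilon)},\qquad B=\frac{\epsilon(r-\epsilon)n(r')}{r'(r'-r)n(\epsilon)},\qquad C=\frac{n(0)}{n(\epsilon)}\Big(1-\frac\epsilon r\Big)\Big(1-\frac\epsilon{r'}\Big).$$

*Then $A-B=1-C>0$, and $\phi=C-e_\epsilon+Ae_r-Be_{r'}$ satisfies, for a constant $D>0$,*

$$\mathcal L\phi(t)=-\frac{D\,t(t-t_1)(t-t_2)}{(1+t)(1+\epsilon+t)(1+r+t)(1+r'+t)},\qquad t>-1.$$

*Proof.* Take $D=\epsilon(r-\epsilon)(r'-\epsilon)/n(\epsilon)$ and expand the right side in partial fractions. For $s\in\{0,\epsilon,r,r'\}$, the coefficient of $\mathcal Le_s$ is $Dn(s)/\prod_{s'\ne s}(s'-s)$. These four numbers are $C,-1,A,-B$. Setting $t=0$ gives $A-B=1-C$, and $C<1$ because $n(0)<n(\epsilon)$. □

### *2.3. The Kullback–Leibler projection*

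The next proposition adapts standard arguments. Part (i) is the gradient characterization of Jewell [7] and Lindsay [10]. Part (ii) follows Wald [15] and Berk [2]; see also Kleijn and van der Vaart [9].

**Proposition 2.** (i) *A unique probability measure $\mu^*$ on $\Lambda_\epsilon$ maximizes $M(\mu)=\int p\log f_\mu$. Among the densities $f_\mu$, the density $f^*=f_{\mu^*}$ is characterized by*

$$R(\lambda):=\int u^\lambda\Big(\frac p{f^*}-1\Big)\le0\quad\text{for all }\lambda\in\Lambda_\epsilon.\tag{2.3}$$

*The function $R$ vanishes on the support of $\mu^*$. At a support point $\lambda>0$ we have $R'(\lambda)\le0$, with equality if $\lambda>\epsilon$.*

(ii) *Put $\pi^*=\mu^*\{0\}$. If $\epsilon>0$ or $\pi^*=0$, then almost surely the posterior of $\pi$ concentrates at $\pi^*$ and $\hat\pi_m\to\pi^*$.*

*Proof.* Set $e_\infty=0$, and let $\mathcal K$ be the compact space of probability measures on $\Lambda_\epsilon\cup\{\infty\}$. For $0<x<1$, the map $\mu\mapsto f_\mu(x)$ is continuous on $\mathcal K$, and $f_\mu(x)\le1/x$ by monotonicity. By (2.1) and Fatou's lemma, $M$ is upper semicontinuous. It therefore has a maximizer $\mu^*$, and $M(\mu^*)\ge M(\delta_0)=0$. A maximizer has no mass at $\infty$, since renormalizing would increase $M$. By strict concavity, the densities of two maximizers agree almost everywhere on $\{p>0\}$. Analyticity and uniqueness of Laplace transforms then give uniqueness of $\mu^*$.

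Differentiating $M((1-t)\mu^*+t\delta_\lambda)$ at $t=0+$, by monotone convergence, gives (2.3). Conversely, if a density $f_\mu$ satisfies (2.3) in place of $f^*$, then $\int p\log(f^*/f_\mu)\le\int pf^*/f_\mu-1\le0$, so $\mu=\mu^*$.

Since $R(0)\le0$, the function $p/f^*$ is integrable. Thus $R$ is continuous on $[0,\infty)$ and analytic on $(0,\infty)$. The remaining assertions of (i) follow from (2.3) and $\int(1+\lambda)R(\lambda)\,d\mu^*(\lambda)=0$.

For (ii), let $\mathcal C\subset\mathcal K$ be closed with $\mu^*\notin\mathcal C$, and choose $c$ with $\max_{\mathcal C}M<c<M(\mu^*)$. By monotone convergence, each point of $\mathcal C$ has a neighborhood $U$ with $\int p\sup_{\mu\in U}\log f_\mu<c$. A finite cover and the strong law give

$$e^{-mc}\sup_{\mu\in\mathcal C}\prod_{i\le m}f_\mu(X_i)\to0\quad\text{a.s.}$$

As a function of $(\pi,G)$, $M$ is continuous wherever $\pi>0$. Indeed, the beta kernel is bounded and continuous in $(a,b)$ for fixed $x$, and $\pi\le f_\mu\le1/x$. For small $t>0$, the measure $(1-t)\mu^*+t\delta_0$ corresponds to such a point and has $M>c$. Hence the prior $\Pi$ charges $\{M>c\}$. The strong law, Fubini's theorem and Fatou's lemma now give $e^{-mc}\int\prod_{i\le m}f_\mu(X_i)\,d\Pi\to\infty$ a.s.

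Thus the posterior concentrates at $\mu^*$. The map $\mu\mapsto\mu\{0\}$ is nonnegative and upper semicontinuous, and it is continuous if $\epsilon>0$. This proves (ii). □

We say that the posterior *collapses* if $\pi^*=0$. By (2.2), the procedure at any level $\alpha>0$ then eventually rejects every hypothesis, and its false discovery proportion tends to $\pi_0$.

**Example 1.** Let $\pi_0=0.9$, $g=\frac{30}{29}(1-u^{29})$, $h=2u$ and $\ell=1/49$. Then

$$\mathcal L(e_\ell-p)(t)=\frac{50}{50+49t}-\frac{27}{(1+t)(30+t)}-\frac1{5(2+t)}=\frac{3t^2(22+67t)}{5(1+t)(2+t)(30+t)(50+49t)}.$$

This is nonnegative for $t\ge-\ell$. Hence $\int u^\lambda(p/e_\ell-1)=\mathcal L(p-e_\ell)(\lambda-\ell)/(1+\ell)\le0$ for all $\lambda\ge0$. By (2.3), $f^*=e_\ell$ and the posterior collapses whenever $0\le\epsilon\le1/49$.

Adding very strong signals does not repair an error in $\pi^*$, as the next result shows.

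**Proposition 3.** *Let $\epsilon>0$, $0<\rho<1$ and $p_N=(1-\rho)p+\rho e_N$. Then $\pi^*(p_N)\to(1-\rho)\pi^*(p)$ as $N\to\infty$.*

*Proof.* Let $f_N=f_{\mu_N}$ be the projection of $p_N$. Let $\mu$ be a limit point of $\mu_N$ in $\mathcal K$, and put $w=1-\mu\{\infty\}$. By (2.3) and Fatou's lemma,

$$(1-\rho)\int pe_\lambda/f_\mu\le1,\qquad\lambda\in\Lambda_\epsilon.$$

Hence $w>0$, and integrating over $\Lambda_\epsilon$ with respect to $\mu$ gives $w\ge1-\rho$.

Also $\rho\int e_N^2/f_N\le1$ by (2.3). The Cauchy–Schwarz inequality gives $\int_0^\delta f_N\ge\rho(\int_0^\delta e_N)^2$ for each $\delta\in(0,1)$. Letting $N\to\infty$ and then $\delta\to0$ yields $1-w\ge\rho$. So $w=1-\rho$, and $f_\mu/w$ satisfies (2.3) for $p$. Therefore $\mu\{0\}=(1-\rho)\pi^*(p)$, and the claim follows because $0$ is isolated in $\Lambda_\epsilon$. □

## 3. Asymptotic properties of the posterior under conservative nulls

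**Theorem 1** (Sharp inflation factor). *Let $\epsilon>0$. For every $\pi_0$, $g$ and $h$ as in Section 2.1,*

$$\frac{1-\pi^*}{1-\pi_0}\le K(\epsilon)=\frac{(1+2\epsilon)^2}{\epsilon(2+3\epsilon)}.$$

*The supremum of the left side over $\pi_0$, conservative $g$ and $h\in\mathcal H_\epsilon$ equals $K(\epsilon)$. If $g$ is also required to be increasing, the supremum is at least*

$$K_1(\epsilon)=1+\frac1{4\epsilon(1+\epsilon)}.$$

*Both $K(\epsilon)$ and $K_1(\epsilon)$ are approached by examples with $\pi_0\to1$ and $g\to1$ uniformly.*

*Proof.* (Upper bound) We may assume that $\pi^*<1$. Let $\ell\ge\epsilon$ be the smallest positive support point of $\mu^*$, and put

$$q=1-(1+\ell y)e^{-\ell y},\qquad\text{so that}\qquad\mathcal Lq(t)=\frac{\ell^2}{(1+t)(1+\ell+t)^2}.\tag{3.1}$$

By Proposition 2,

$$\int q\Big(\frac p{f^*}-1\Big)=R(0)-R(\ell)+\ell R'(\ell)\le0.$$

Both $q$ and $1/f^*$ are nonnegative and increasing. Since $g$ is conservative and $p\ge\pi_0g$,

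$$\pi_0\int\frac q{f^*}\le\pi_0\int\frac{gq}{f^*}\le\int\frac{pq}{f^*}\le\int q.\tag{3.2}$$

Combine this with $(\int q)^2\le(\int q/f^*)(\int qf^*)$ and (3.1) to obtain

$$\pi_0\le\frac{\int qf^*}{\int q}=\int\Big(\frac{1+\ell}{1+\ell+\lambda}\Big)^2d\mu^*(\lambda)\le\pi^*+(1-\pi^*)\Big(\frac{1+\ell}{1+2\ell}\Big)^2.$$

The last square decreases in $\ell$ and equals $1-1/K(\epsilon)$ at $\ell=\epsilon$. This proves the bound.

(Lower bounds) Take $\phi$ from Proposition 1 with $t_1=t_2=\epsilon$. Then $\mathcal L\phi\le0$ on $[0,\infty)$, with zeros at $0$ and $\epsilon$. For small $w>0$, put

$$f=1-w+we_\epsilon,\qquad p=f\,(1+w\phi).$$

As $\phi$ is bounded and $\int f\phi=0$, the function $p$ is a density. Also $\int u^\lambda(p/f-1)=w\mathcal L\phi(\lambda)\le0$. Hence $f^*=f$ and $1-\pi^*=w$.

The function $(e_\epsilon-1)\phi$ has integral zero and is a finite linear combination of $1$ and powers $u^s$ with $s\ge\epsilon$. It therefore equals $\beta_1(h_1-1)-\beta_2(h_2-1)$ for some $\beta_i\ge0$ and $h_i\in\mathcal H_\epsilon$ not depending on $w$. Thus

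$$p=1+wA(e_r-1)-wB(e_{r'}-1)+w^2\beta_1(h_1-1)-w^2\beta_2(h_2-1).$$

We split this density in two ways. First take

$$(1-\pi_0)h=w(A-B)e_r+w^2\beta_1h_1,\qquad\pi_0g=\pi_0+wB(e_r-e_{r'})+w^2\beta_2(1-h_2).$$

For small $w$, $g$ is a density. It is conservative because $\int_x^1(e_r-e_{r'})\ge0$ and $\int_x^1(1-h_2)\ge0$. As $w\to0$, the ratio $(1-\pi^*)/(1-\pi_0)$ tends to $1/(1-C)$. As $r,r'\to\infty$, we have $C\to(1+\epsilon)^2/(1+2\epsilon)^2$, so $1/(1-C)\to K(\epsilon)$.

Next take

$$(1-\pi_0)h=wAe_r+w^2\beta_1h_1,\qquad\pi_0g=\pi_0+wB(1-e_{r'})+w^2\beta_2(1-h_2).$$

Now $g$ is an increasing density for small $w$, and the ratio tends to $1/A$. With $r=1+\epsilon$ and $r'\to\infty$, we get $A\to4\epsilon(1+\epsilon)/(1+2\epsilon)^2=1/K_1(\epsilon)$. In both constructions, $\pi_0\to1$ and $g\to1$ uniformly as $w\to0$. □

**Remark 1.** The upper bound does not require $h$ to lie in the model. For $\epsilon>0$, the corrected estimator $1-(1-\hat\pi_m)/K(\epsilon)$ is therefore asymptotically conservative under the assumptions of Section 2.1 alone. No smaller divisor has this property.

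**Theorem 2** (Threshold for collapse). (i) *If $\epsilon\ge1$, the posterior never collapses. If $0<\epsilon<1$, collapse implies $\pi_0\le(1-\epsilon)/(1+\epsilon)$.*

(ii) *For every $0<\epsilon<1$, collapse occurs for some $\pi_0$, some bounded increasing $g$ and some $h\in\mathcal H_\epsilon$.*

(iii) *As $\epsilon\to0$, the supremum of the $\pi_0$ at which collapse occurs, for some conservative $g$ and some $h\in\mathcal H_\epsilon$, is $1-2\epsilon+O(\epsilon^{3/2})$.*

*Proof.* (i) Suppose that $\pi^*=0$, and take $\ell$ and $q$ as in (3.1). Then $f^*=O(u^\ell)$ as $x\to1$. By (3.2), $\int q/f^*$ is finite, which forces $\epsilon\le\ell<1$.

The function $qu^{-2\ell}$ is increasing and $f^*$ is stochastically smaller than $e_\ell$. Hence

$$\Big(\int qu^{-\ell}\Big)^2\le\int\frac q{f^*}\int qu^{-2\ell}f^*\le(1+\ell)\int\frac q{f^*}\int qu^{-\ell}.$$

By (3.1), $\int qu^{-\ell}=\ell^2/(1-\ell)$, so $\int q/f^*\ge\ell^2/(1-\ell^2)$. Since $\int q=\ell^2/(1+\ell)^2$, inequality (3.2) gives $\pi_0\le(1-\ell)/(1+\ell)\le(1-\epsilon)/(1+\epsilon)$.

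(ii) Put $\kappa=1-\epsilon$, and fix $r>3$ so large that $\omega:=(1+\kappa/3)(r-3)/(r+4)>1$. For $k\ge2$, choose

$$\theta_0=0,\qquad\theta_1=\epsilon,\qquad2\le\theta_2<\cdots<\theta_{2k}\le3,\qquad\theta_{2k+1}=r,$$

and put $\lambda_j=\theta_{2j-1}$ for $1\le j\le k$. Define

$$c_i=\frac{(\kappa+\theta_i)\prod_j(\kappa+\theta_i+\lambda_j)^2}{\prod_{i'\ne i}|\theta_{i'}-\theta_i|},\qquad\chi=\sum_{i=0}^{2k+1}(-1)^ic_iu^{\theta_i},\qquad\phi=u^{-\epsilon}\chi.$$

Partial fractions give

$$\mathcal L\phi(t)=-\frac{t\prod_j(t-\lambda_j)^2}{\prod_i(t+\kappa+\theta_i)}\le0,\qquad t\ge0.\tag{3.3}$$

Moreover,

$$\frac{c_0}{c_{2k+1}}=\frac\kappa{\kappa+r}\prod_{j=1}^k\Big(\frac{\kappa+\lambda_j}{\kappa+r+\lambda_j}\Big)^2\prod_{i=1}^{2k}\frac{r-\theta_i}{\theta_i}.$$

For $2\le j\le k$, the factor with index $j$ and those with $i=2j-2$ and $i=2j-1$ have product at least $\omega^2$. The remaining factors are bounded below by positive constants not depending on $k$. We may therefore fix $k$ with $c_0>c_{2k+1}$.

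Let $f=Z^{-1}(u^\epsilon+\eta\sum_{j\ge2}u^{\lambda_j})$, where $\eta>0$ and $Z$ is the normalizing constant, and let $p=f\,(1+w\phi)$ with $w>0$. Write $\chi\sum_{j\ge2}u^{\lambda_j-\epsilon}=\chi_1-\chi_2$, where $\chi_1$ and $\chi_2$ are nonnegative combinations of powers $u^s$ with $s\ge2-\epsilon>\epsilon$. Then

$$Zp=w\big\{c_0-c_{2k+1}u^r-\eta\chi_2\big\}+\Big\{u^\epsilon+\eta\sum_{j\ge2}u^{\lambda_j}+w\sum_{i=1}^{2k}(-1)^ic_iu^{\theta_i}+w\eta\chi_1\Big\}.$$

Fix $\eta$ so small that the first bracket is positive. That bracket is also bounded and increasing. In the second bracket, negative terms occur only at the exponents $\lambda_j$. For small $w$ it is therefore a nonzero, nonnegative combination of powers $u^s$ with $s\ge\epsilon$.

By (3.3), $\int f\phi=0$, so $p$ is a density of the required form. Finally, (3.3) and (2.3) give $f^*=f$, whence $\pi^*=0$.

(iii) The upper bound follows from (i). For the lower bound, apply Proposition 1 with $t_1=0$, $t_2=-\epsilon$ and $r'=2r=\epsilon^{-1/2}$. Let $p=e_\epsilon+\phi$. This is $\pi_0g+(1-\pi_0)h$ with

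$$\pi_0=C=\frac{1-\epsilon}{1+\epsilon}(1-2\epsilon^{3/2})(1-\epsilon^{3/2}),\qquad h=e_r,\qquad g=1+\frac BC(e_r-e_{r'}).$$

We have $e_{r'}-e_r\le r'-r$ and $B(r'-r)/C\to1/2$. So $g$ is a conservative density for small $\epsilon$. Since $\mathcal L\phi\le0$ on $[-\epsilon,\infty)$,

$$\int u^\lambda(p/e_\epsilon-1)=\mathcal L\phi(\lambda-\epsilon)/(1+\epsilon)\le0,\qquad\lambda\ge0.$$

Thus $f^*=e_\epsilon$ and $\pi^*=0$. □

So far the null density has been ours to choose. For the prior of Tang et al. [14], both the null proportion and the direction of departure from uniformity can be prescribed.

**Theorem 3** (Collapse in a prescribed direction). *Let $\epsilon=0$ and $0<\pi_0<1$. Let $g_\tau$, $\tau>0$, be conservative densities such that $(g_\tau-1)/\tau\to\sigma$ in $L_2(0,1)$ as $\tau\to0$, where $\sigma\ne0$ and*

$$\limsup_{x\to1}\frac{\sigma(x)}{\log\{1/(1-x)\}}\le0.\tag{3.4}$$

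*Then for every sufficiently small $\tau$ there is an $h_\tau\in\mathcal H_0$ such that the posterior collapses under $p=\pi_0g_\tau+(1-\pi_0)h_\tau$. For each such $p$, it also collapses for all sufficiently small $\epsilon>0$.*

*Proof.* *Step 1: a test function that detects $\sigma$.* For a finite set $S=\{0=\lambda_1<\lambda_2<\cdots<\lambda_k\}$, define $\psi_S$ by

$$\mathcal L\psi_S(t)=\frac1{1+t}\prod_{j=1}^k\Big(\frac{t-\lambda_j}{1+t+\lambda_j}\Big)^2.$$

This is a Müntz–Legendre function (Borwein et al. [3]). It is a linear combination of $1,y,y^2$ and $u^{\lambda_j},yu^{\lambda_j}$ for $j\ge2$. The product has modulus one on $\operatorname{Re}t=-1/2$, so $\|\psi_S\|_2=1$ by Plancherel's theorem. We claim that

$$\int\sigma\psi_S<0\quad\text{for some }S.\tag{3.5}$$

Suppose not. Given $z>0$, choose $\lambda_2,\ldots,\lambda_k$ in $[4k/z,4k/z+1]$ and let $k\to\infty$. For each $t\ge0$,

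$$\mathcal L\psi_S(t)\to e^{-z(t+1/2)}\frac{t^2}{(1+t)^3}.$$

The limit is the transform of $e^{z/2}P(y-z)I(y>z)$, where $P(v)=1-2v+v^2/2$. The $\psi_S$ are bounded in $L_2$ and polynomials in $u$ are dense, so $\psi_S$ converges weakly to this function. Regarding $\sigma$ as a function of $y$, we conclude that

$$\int_0^\infty\sigma(z+v)P(v)e^{-v}\,dv\ge0\quad\text{for all }z>0.$$

The left side is $J''(z)$, where $J(z)=\frac12\int_0^\infty\sigma(z+v)v^2e^{-v}\,dv$ is twice continuously differentiable on $[0,\infty)$. Thus $J$ is convex. By (3.4), $\limsup_{z\to\infty}J(z)/z\le0$, so $J'(0)\le0$. Since $J'(0)=-\int\sigma\cdot(y-y^2/2)$ and $\int\sigma=0$,

$$0\le J''(0)-J'(0)=\int\sigma\cdot(1-y)=-\int_0^\infty\Big(\int\sigma\,I(y>z)\Big)dz.$$

The inner integral is nonnegative because each $g_\tau$ is conservative. It is continuous in $z$, and it is not identically zero because $\sigma\ne0$. The right side is therefore negative. This contradiction proves (3.5). Fix such an $S$.

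*Step 2: support points of the projection.* Put $\ell=\tau^{2/3}$ and

$$h_\tau=\{1-(k-1)\ell\}e_\ell+\ell\sum_{j=2}^ke_{\lambda_j},\qquad f_0=\pi_0+(1-\pi_0)h_\tau.$$

From now on limits are taken as $\tau\to0$. Since $f_0$ is of the form $f_\mu$ and $f_0\ge\pi_0$,

$$\int p\log\frac p{f^*}\le\int p\log\frac p{f_0}\le\int\frac{(p-f_0)^2}{f_0}=O(\tau^2).$$

Pinsker's inequality gives $\|f^*-f_0\|_1=O(\tau)=o(\ell)$. Using $\mathcal L(e_\lambda-1)(t)=t\lambda/\{(1+t)(1+t+\lambda)\}$, we obtain, for each $t>0$,

$$\frac1\ell\int\frac{\lambda\,d\mu^*(\lambda)}{1+t+\lambda}\to(1-\pi_0)\Big\{\frac1{1+t}+\sum_{j=2}^k\frac{\lambda_j}{1+t+\lambda_j}\Big\}.\tag{3.6}$$

By the continuity theorem for Stieltjes transforms, the measures $\ell^{-1}\lambda\,d\mu^*(\lambda)$ converge vaguely on $[0,\infty)$ to $(1-\pi_0)(\delta_0+\sum_{j\ge2}\lambda_j\delta_{\lambda_j})$. None of these approximating measures charges $0$. Hence, for small $\tau$, $\mu^*$ has distinct *positive* support points $\xi_1,\ldots,\xi_k$ with $\xi_j\to\lambda_j$. By Proposition 2,

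$$R(\xi_j)=R'(\xi_j)=0,\qquad1\le j\le k.\tag{3.7}$$

Relation (3.6) also gives $\mu^*\to\delta_0$ weakly. Thus $f^*\to1$ pointwise, and $f^*\ge u^{1/4}/2$ for small $\tau$.

*Step 3: adapting the test function to $f^*$.* Consider the lists

$$T=(\xi_1,\xi_1,\ldots,\xi_k,\xi_k,0),\qquad T'=(\ell,\ell,\lambda_2,\lambda_2,\ldots,\lambda_k,\lambda_k,0).$$

Both converge to $T_0=(0,0,\lambda_2,\lambda_2,\ldots,\lambda_k,\lambda_k,0)$. For $0\le i\le2k$, let $v_i^T$ be the divided difference of $t\mapsto u^t$ at the first $i+1$ entries of $T$, and similarly for the other lists. By the Hermite–Genocchi formula, these functions depend continuously on the list and are bounded in absolute value by $y^i$. The $v_i^T$ span the same space as $1$ and the functions $u^{\xi_j},yu^{\xi_j}$. The $v_i^{T_0}$ are linearly independent, and their span contains $\psi_S$.

We seek $q$ in the span of the $v_i^T$ such that $\psi=q/f^*$ satisfies

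$$\int\psi\,v_i^{T'}=\int\psi_S\,v_i^{T_0},\qquad0\le i\le2k.\tag{3.8}$$

By dominated convergence, the matrix of this linear system tends to the Gram matrix of the $v_i^{T_0}$. So $q$ exists for small $\tau$, and its coefficients converge to those of $\psi_S$. In particular, $\psi\to\psi_S$ in $L_2$, and $|\psi|\le c(1+y)^{2k}u^{-1/4}$ with $c$ independent of $\tau$.

The right side of (3.8) vanishes for $i<2k$. Hence $\mathcal L\psi$ has zeros of order at least two at $\ell,\lambda_2,\ldots,\lambda_k$. By Descartes' rule, $q$ has at most $2k$ sign changes, so $\mathcal L\psi$ has at most $2k$ zeros on $(-3/4,\infty)$. The zeros just found are therefore exactly double, and there are no others. Thus $\mathcal L\psi$ does not change sign. Since it converges on $[0,\infty)$ to $\mathcal L\psi_S$, it is nonnegative for small $\tau$. Consequently

$$\int q=\int\psi f^*=\int(1+\lambda)\mathcal L\psi(\lambda)\,d\mu^*(\lambda)\ge0.$$

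The zeros also give $\int\psi h_\tau=0$. The bound on $|\psi|$ makes $(\mathcal L\psi)''$ uniformly bounded on $[0,1]$, so Taylor's formula at $\ell$ gives $\int\psi=\mathcal L\psi(0)=O(\ell^2)=o(\tau)$. By (3.5), for small $\tau$,

$$\int\psi p=\pi_0\int\psi g_\tau=\pi_0\tau\int\sigma\psi_S+o(\tau)<0.$$

The last two displays show that $\int q\,(p/f^*-1)<0$. By (3.7), this integral is a multiple of $R(0)$. Hence $R(0)\ne0$, and $0$ is not in the support of $\mu^*$.

This proves collapse for $\epsilon=0$. The support of $\mu^*$ lies in $[\epsilon,\infty)$ for all small $\epsilon>0$, so $\mu^*$ is also the projection for those values of $\epsilon$. □

**Remark 2.** Theorem 3 applies to $g_\tau=1-\tau+\tau g$ for every bounded conservative density $g$ other than the uniform. An arbitrarily small fraction of such nulls among exactly uniform ones is therefore enough. It also applies to the one-sided z-test with null mean $-\tau$. There $g_\tau(x)=\exp\{\tau\Phi^{-1}(x)-\tau^2/2\}$ and $\sigma=\Phi^{-1}(x)\le\sqrt{2y}$. The alternatives $h_\tau$ in the proof are weak: they tend to the uniform density as $\tau\to0$.

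The zero on the right of (3.4) cannot be replaced by any positive constant. The densities $g_\tau=e_{-\tau}$, which arise in the one-sided test of an exponential rate, have $\sigma=y-1$, and rescaling $\tau$ gives every positive multiple of this direction. For them the conclusion of Theorem 3 fails.

**Proposition 4.** *If $\epsilon=0$, $g=e_{-\tau}$ with $0<\tau<1$, and $h\in\mathcal H_0$, then $\pi^*>0$.*

*Proof.* As a function of $y$, $p-f^*$ is the Laplace transform of a nonzero signed measure whose positive part has finite support. Two applications of Descartes' rule show that $R$ has finitely many positive zeros. So $\mu^*$ has finite support.

Suppose that this support is $0<\lambda_1<\cdots<\lambda_k$. The signed measure then has at most $k$ negative atoms and at most $2k$ sign changes. Hence $R$ has at most $2k$ zeros on its open interval of convergence.

Now $p/f^*$ is of exact order $u^{-\tau-\lambda_1}$. So that interval is $(\tau+\lambda_1-1,\infty)$, and $R\to+\infty$ at its left endpoint. Since $R(0)\le0$, the interval contains $0$, and $R$ has a zero in $(\tau+\lambda_1-1,0]$. With the double zeros at the $\lambda_j$, this makes at least $2k+1$ zeros, a contradiction. □

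**Corollary 1.** *For every $\epsilon\ge0$ and $0<\alpha<1$, there are $\pi_0>\alpha$, an increasing $g$ and an $h\in\mathcal H_\epsilon$ for which the level $\alpha$ procedure almost surely rejects all hypotheses for all large $m$. Its false discovery rate then tends to $\pi_0$.*

*Proof.* For $\epsilon=0$, apply Theorem 3 to the z-test with any $\pi_0>\alpha$.

For $\epsilon>0$, Theorem 1 gives an example with increasing $g$, null proportion $\pi_0'>\alpha$ and $\pi^*<\pi_0'$. Choose $\rho\in(0,1)$ with $(1-\rho)\pi^*<\alpha<(1-\rho)\pi_0'$. By Proposition 3, for large $N$ the density $p_N$ has $\pi^*(p_N)<\alpha$ and null proportion $\pi_0=(1-\rho)\pi_0'>\alpha$.

In both cases, Proposition 2 and (2.2) show that all hypotheses are eventually rejected. The last assertion follows from the strong law and bounded convergence. □

## 4. Conclusion

Uniformity of the null p-values is essential to the consistency theorem of Ghosal et al. [6]. Under conservative nulls, even those of MLR families, the beta mixture posterior can underestimate the null proportion. For $\epsilon>0$, what remains is the sharp bound $1-\pi^*\le K(\epsilon)(1-\pi_0)$. The gap $\epsilon$, introduced in [6] to make $\pi$ depend continuously on the p-value distribution, thus also governs robustness. The restriction $b\ge2$ is the weakest one of this form that excludes collapse, and it limits the inflation factor to $9/5$.

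Our results concern the limit $m\to\infty$ and do not say how many hypotheses are needed for the effect to appear. Two constants remain undetermined. For increasing null densities, the best inflation factor lies between $K_1(\epsilon)$ and $K(\epsilon)$, whose ratio is less than two. The supremum of the null proportions permitting collapse is found here only to first order as $\epsilon\to0$.
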